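# The Price of Weight Independence in the Approximation of Layered Least Squares by Weighted Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kitahara and Tsuchiya bounded the distance between the weighted least squares (WLS) and the layered least squares (LLS) solutions by a multiple of $g^{-2}$, where $g\ge1$ is the gap between the weights of consecutive layers. Their bound is independent of the weights inside the layers. We study what this independence costs.

For the potential problem in a two-material box on a grid of side $2N$, with values 0 and 1 on opposite faces, the maximum-norm error is $1/(1+g^2)$ when both materials are homogeneous. We prove that the worst case over all weights has order $\min\{1,g^{-2}\log\log N\}$ in two dimensions and $\min\{1,g^{-2}\log N\}$ in three. Hence no nontrivial bound is independent of both the weights and the mesh. The upper estimates follow from a logarithmic bound for all resistor networks driven by boundary values in $[0,1]$, which we show to be sharp in the worst case.

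For an arbitrary matrix $A$ of full column rank with $p$ layers, we bound the residual error by $O(p\,\bar\chi_A\lambda_A^2g^{-2}\log^2(2\bar\chi_A/\lambda_A)\|b\|)$, where $\lambda_A\le\bar\chi_A$ is computable from singular value decompositions. Examples show that at most one of the two logarithmic factors can be removed.

## 1 Introduction

Let $A=[A_1;\dots;A_p]\in\Re^{m\times n}$ have full column rank, where $p\ge2$. Let $b=[b_1;\dots;b_p]$, and let $D_1,\dots,D_p$ be positive definite diagonal matrices. We write $x_W$ for the solution of the WLS problem

$$\min_x\ \sum_{k=1}^p\|D_k(A_kx-b_k)\|^2. \tag{1}$$

The LLS solution $x_L$ minimizes the $p$ terms of (1) lexicographically. Throughout the paper the weights have *gap at least* $g\ge1$, that is, $\min(D_k)\ge g\max(D_{k+1})$ for all $k<p$.

Vavasis and Ye [13] introduced LLS and showed that it is the limit of WLS. Kitahara and Tsuchiya [7] proved, for fixed $p$ and large $g$, that

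$$\|x_W-x_L\|=O(\chi_A\bar\chi_A^{2p+2}g^{-2}\|b\|),\qquad \|A(x_W-x_L)\|=O(\bar\chi_A^{2p+3}g^{-2}\|b\|), \tag{2}$$

where $\chi_A$ and $\bar\chi_A$ are the condition numbers recalled in Section 2. They emphasized that (2) holds however widely the entries of each $D_k$ are spread.

One of their motivating examples is a field problem in which the permeability of one material tends to infinity. For discretized potential problems, $\bar\chi_A$ grows like a power of the number of grid points, so (2) asks for a larger gap at every refinement. With homogeneous materials, on the other hand, the limit exists already in the continuum. It is natural to ask whether the independence of the weights can be kept while the dependence on the mesh is removed. We show that it cannot, and we find the exact order of the loss in a model problem.

Earlier work is of two kinds. For fixed proportions inside the layers, the limit was analyzed by Van Loan [12] for two layers and by Wei [14] for several. Caloz, Dauge and Péron [2] treated continuous problems with piecewise constant coefficients. For arbitrary weights, comparisons of WLS and LLS directions appear in the analysis of interior-point methods [4, 9]; they are expressed through powers of $\bar\chi_A$ or through lifting maps scaled by the current weights. Logarithmic factors are also known in the sensitivity of mixing times [5] and in the localization of electrical flows [10]. We know of no earlier result on the order of the worst case considered here.

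The main contributions are as follows.

1. For the two-material box of Section 4.2, the worst maximum-norm error has order $\min\{1,g^{-2}\log\log N\}$ in dimension two and $\min\{1,g^{-2}\log N\}$ in dimension three. For every fixed gap it tends to the trivial bound 1 as $N\to\infty$ (Theorem 4.2).

2. For every resistor network with boundary values in $[0,1]$, we give a weight-independent bound with a single logarithmic factor (Theorem 3.1). A family of ladder networks attains it up to an absolute constant, for every number of layers (Theorem 4.1(a)).

3. For general matrices, the residual error is nearly linear in $\bar\chi_A$ once an unweighted extension constant $\lambda_A$ is fixed (Theorem 3.2). The bound contains two logarithmic factors. One of them is necessary (Theorem 4.1(b)); we do not know whether the second is.

The paper is organized as follows. Section 2 introduces the condition numbers and the network problems. Section 3 proves the upper bounds, and Section 4 constructs the examples.

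## 2 Condition numbers of matrices and networks

### 2.1 The extension constant

Let $\chi_A=\max\|B^{-1}\|$ and $\bar\chi_A=\max\|AB^{-1}\|$, where $B$ runs over the nonsingular $n\times n$ submatrices of $A$. We use two known facts.

**Proposition 2.1**

*(a) ([7, 13]) Divide the rows into ordered groups, and multiply fixed positive weights in the $j$-th group by $\tau^{e_j}$, where $e_1<e_2<\cdots$. As $\tau\downarrow0$, the WLS solution converges to the LLS solution whose layers are these groups.*

*(b) (See [7, Section 3] and [11].) Every WLS solution $x$ satisfies $\|x\|\le\chi_A\|b\|$ and $\|Ax\|\le\bar\chi_A\|b\|$. By (a), so does every LLS solution.*

We write $A_{\le k}=[A_1;\dots;A_k]$, and use the subscripts $<k$ and $>k$ in the same way.

**Definition 2.1** *The extension constant $\lambda_A$ is the least $\lambda\ge0$ with the following property: for every $k<p$ and every $x$, there is a $y$ such that*

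$$A_{\le k}y=A_{\le k}x,\qquad \|A_{>k}y\|\le\lambda\|A_{\le k}x\|. \tag{3}$$

Thus $\lambda_A$ measures $p-1$ of the lifting maps of [4], taken without weights. It is computed from singular value decompositions. Taking for $y$ an LLS solution with right-hand side $[A_{\le k}x;0]$ shows that $\lambda_A\le\bar\chi_A$.

### 2.2 Network problems

Consider a finite multigraph with vertex set $V\cup\partial$ and edge set $E=E_1\cup\dots\cup E_p$, in which every vertex is connected to the boundary $\partial$. Values in $[0,1]$ are prescribed on $\partial$. For an oriented edge $e=aa'$, put $\nabla_ef=f(a)-f(a')$.

We extend $x\in\Re^V$ by the boundary values and define $A$ and $b$ by $(Ax-b)_e=\nabla_ex$. Then (1) is called a *network problem*, and $w_e=D_{ee}^2$ is the *conductance* of $e$. For $F\subseteq E$, let

$$\mathcal E_F(f,h)=\sum_{e\in F}w_e\,\nabla_ef\,\nabla_eh,\qquad \mathcal E_F(f)=\mathcal E_F(f,f).$$

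A *test function* is a function that vanishes on $\partial$. The WLS solution is harmonic: $\mathcal E_E(x_W,f)=0$ for every test function $f$. We use the maximum principle, Rayleigh monotonicity, Thomson's principle and the star-mesh transformation as in [8, Chapter 2]. In particular, $x_W$ and $x_L$ take values in $[0,1]$.

For $k<p$, let $G_k$ be the graph with edge set $E_{\le k}$ in which $\partial$ is identified to one vertex. We need three quantities, none of which depends on the weights.

- $\nu$ is the number of components of $G_k$ containing an edge of $E_k$, summed over $k<p$.
- $R$ is the largest effective resistance, with unit conductances, between two vertices of one component of some $G_k$.
- $\kappa$ is either $m$, or any positive number such that for each $k<p$ some $x$ satisfies $A_{\le k}x=b_{\le k}$ and $\|A_{>k}x-b_{>k}\|^2\le\kappa$.

## 3 Analysis of upper bounds

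We first treat a network with one heavy component, and then general networks by iteration. General matrices need a different argument.

### 3.1 One heavy component

The next proof tests the equation with the square root of a Green function. This device and the first identity in (5) come from the theory of Hardy inequalities; see [6].

**Lemma 3.1** *Let $u$ be the harmonic function of a network problem. Let $H\subseteq E$ be connected once $\partial$ is identified to one vertex, with all effective resistances in the weighted graph $H$ at most $R$. Let $\delta,\sigma>0$, and suppose that for every test function $f$:*

*(i) some test function $y$ satisfies $\nabla y=\nabla f$ on $H$ and $\mathcal E_{E\setminus H}(y)\le\delta\,\mathcal E_H(f)$;*

*(ii) $|\mathcal E_H(u,f)|\le\delta\sqrt{\mathcal E_H(f)/\sigma}$.*

*Then the LLS solution $u'$ for the two layers $H$ and $E\setminus H$ satisfies*

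$$\|u-u'\|_\infty\le2\delta(\ell+\sqrt\ell),\qquad \ell=\ln(1+R/\sigma).$$

Proof. Let $U$ be the set of ends of edges of $H$ that are not in $\partial$. Both $u$ and $u'$ are harmonic outside $U\cup\partial$, so it suffices to bound $u-u'$ on $U$.

Minimize $\mathcal E_{E\setminus H}$ over the values outside $U\cup\partial$. By the star-mesh transformation, the result is the energy $\mathcal L$ of a network on $U\cup\partial$ with nonnegative conductances. We now consider functions on $U\cup\partial$ only. With $\mathcal F=\mathcal E_H+\mathcal L$, we have $\mathcal F(u,f)=0$ for every test function $f$.

*Step 1.* Suppose that $Z\supseteq\partial$ and $\eta>0$ satisfy

$$\mathcal L(f)\le\eta\,\mathcal E_H(f)\quad\text{whenever } f=0\text{ on }Z. \tag{4}$$

Let $\psi$ vanish on $Z$, and put $v=2u-1$, so that $|v|\le1$. On every pair $aa'$,

$$\begin{aligned}(\nabla(\psi v))^2&=v(a)v(a')(\nabla\psi)^2+\nabla v\,\nabla(\psi^2v),\\ \nabla v\,\nabla(\psi^2)&=2\nabla\psi\,\nabla(\psi v)-(v(a)+v(a'))(\nabla\psi)^2.\end{aligned} \tag{5}$$

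Since $\mathcal F(v,\psi^2v)=0$, the first identity gives $\mathcal F(\psi v)\le\mathcal F(\psi)\le(1+\eta)\mathcal E_H(\psi)$. By (4),

$$\mathcal L(\psi v)\le\frac{\eta}{1+\eta}\mathcal F(\psi v)\le\eta\,\mathcal E_H(\psi).$$

The second identity and the Cauchy–Schwarz inequality now give $|\mathcal L(v,\psi^2)|\le4\eta\,\mathcal E_H(\psi)$. Since $\mathcal E_H(u,\psi^2)=-\frac12\mathcal L(v,\psi^2)$, we obtain

$$|\mathcal E_H(u,\psi^2)|\le2\eta\,\mathcal E_H(\psi). \tag{6}$$

*Step 2.* Let the test function $h$ be a potential of the unit current in $H$ from $a$ to $a'$, with $h(a')\le0\le h(a)$. Then $h(a)\le R$, and $\mathcal E_H(h,f)=f(a)-f(a')$ for every test function $f$. Suppose that the positive part $h_+$ vanishes on $Z$. Put

$$\psi=\sqrt{h_++\sigma}-\sqrt\sigma,\qquad \Phi(t)=\tfrac14\ln(1+t_+/\sigma).$$

The derivative of $\Phi$ is the square of the derivative of $\sqrt{t_++\sigma}$. The Cauchy–Schwarz inequality therefore gives $(\nabla\psi)^2\le\nabla h\,\nabla\Phi(h)$ on every edge, and

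$$\mathcal E_H(\psi)\le\Phi(h(a))-\Phi(h(a'))\le\ell/4.$$

Since $h_+=\psi^2+2\sqrt\sigma\,\psi$, it follows from (6) and (ii) that

$$|\mathcal E_H(u,h_+)|\le\eta\ell/2+\delta\sqrt\ell. \tag{7}$$

*Step 3: $H$ meets $\partial$.* The function $y$ in (i) then equals $f$ on $U$, so (4) holds with $Z=\partial$ and $\eta=\delta$. For $a\in U$, let $h\ge0$ be the potential of the unit current in $H$ from $a$ to $\partial$. Since $u'$ minimizes $\mathcal E_H$,

$$u(a)-u'(a)=\mathcal E_H(h,u-u')=\mathcal E_H(h,u),$$

and (7) proves the claim.

*Step 4: $H$ does not meet $\partial$.* Let $c_a$ be the total conductance in $\mathcal L$ from $a\in U$ to $\partial$, and let $c=\sum_ac_a>0$. Write $\bar f$ for the mean of $f$ under the probability measure $\pi(a)=c_a/c$. For test functions, $\mathcal L(f,1_U)=c\bar f$.

The function $u'$ is constant on $U$, and $\mathcal L(u,1_U)=\mathcal L(u',1_U)=0$. Hence this constant is $\bar u$, and it suffices to bound $u(a)-u(a')$ for $a,a'\in U$.

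The minimum of $\mathcal L(f-t1_U)$ is attained at $t=\bar f$. Therefore (i) gives

$$c\operatorname{Var}_\pi f\le\mathcal L(f-\bar f1_U)\le\delta\,\mathcal E_H(f).$$

If $f$ vanishes on a set of $\pi$-measure at least $1/2$, then $\bar f^2\le\operatorname{Var}_\pi f$, and so

$$\mathcal L(f)=\mathcal L(f-\bar f1_U)+c\bar f^2\le2\delta\,\mathcal E_H(f).$$

Thus (4) holds with $\eta=2\delta$ whenever $\pi(Z\cap U)\ge1/2$.

Choose the potential $h$ of the unit current from $a$ to $a'$ so that 0 is a $\pi$-median of $h$. Then (7) applies to both $h$ and $-h$, and

$$|u(a)-u(a')|=|\mathcal E_H(u,h)|\le2(\delta\ell+\delta\sqrt\ell).\qquad\square$$

### 3.2 General networks

**Theorem 3.1** *For every network problem with gap at least $g$ and every positive $\lambda\ge\lambda_A$,*

$$\|x_W-x_L\|_\infty\le2\nu\lambda^2g^{-2}(\ell+\sqrt\ell),\qquad \ell=\ln(1+R\kappa/\lambda^2).$$

Proof. Start with $u=x_W$. For $k=1,\dots,p-1$, take in turn each component $C$ of $G_k$ that contains an edge of $E_k$, and let $H$ be the set of these edges. Replace $u$ by the function $u'$ of Lemma 3.1, and then *freeze* $H$ as follows. If $H$ meets the boundary, add its vertices to the boundary with the values $u'$. Otherwise contract $H$ to a vertex. In both cases $u'$ is the harmonic function of the new network, and the boundary values remain in $[0,1]$.

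Once the earlier layers are fixed, the minimization of the $k$-th term of (1) splits over the components of $G_k$. Hence the procedure ends at $x_L$ after $\nu$ steps. It remains to check the hypotheses of Lemma 3.1 at each step, with $\delta=\lambda^2g^{-2}$ and $\sigma=\lambda^2/\kappa$.

Rescale the weights so that $w_e\ge1$ on $E_k$ and $w_e\le g^{-2}$ on $E_{>k}$. The edges of $C$ in earlier layers are already frozen. So $H$ is connected, and its resistances are at most $R$ by Rayleigh monotonicity.

The test functions of the current network are the original test functions whose gradient vanishes on the frozen edges. Given such an $f$, apply (3) to the function that equals $f$ on $C$ and zero elsewhere. The resulting $y$ has gradient $\nabla f$ on $H$ and gradient zero on $E_{\le k}\setminus H$. It is therefore a current test function, and $\mathcal E_{E_{>k}}(y)\le\delta\,\mathcal E_H(f)$. This is (i).

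Next, we have $\mathcal E_{E_{>k}}(u)\le\kappa g^{-2}$. For $\kappa=m$ this holds because $|\nabla u|\le1$. Otherwise, the vector $x$ in the definition of $\kappa$ has zero gradient on $E_{\le k}$. By induction it agrees with all boundary values assigned so far, so it competes with $u$ in the current network, and its energy is at most $\kappa g^{-2}$. Since $u$ is harmonic,

$$|\mathcal E_H(u,f)|=|\mathcal E_{E_{>k}}(u,y)|\le\sqrt{\kappa g^{-2}\delta\,\mathcal E_H(f)}=\delta\sqrt{\mathcal E_H(f)/\sigma}.$$

This is (ii). □

### 3.3 General matrices

We use Markov's inequality [1]: a real polynomial of degree at most $q$ that is bounded in absolute value by $M$ on an interval of length $t$ has derivative bounded by $2q^2M/t$ there.

**Lemma 3.2** *Let $q\ge1$ be an integer, and let $F$ be a real rational function with $F(0)=0$. Suppose that $|F|\le2^q$ on the closed unit disc and $|F|\le2$ on $[0,\infty)$. Then $|F(\zeta)|\le14q^2\zeta$ for all $\zeta\ge0$.*

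Proof. The claim is clear for $\zeta\ge1/2$. Let $T$ be the Taylor polynomial of $F$ of degree $q$. On $[0,1/2]$, Cauchy's estimates give $|F-T|\le2^q\zeta^{q+1}/(1-\zeta)\le2\zeta$. Hence $|T|\le3$ there, and $|T'|\le12q^2$ by Markov's inequality. Thus $|F(\zeta)|\le(12q^2+2)\zeta$. □

**Theorem 3.2** *Let $\lambda>0$ satisfy $\lambda_A\le\lambda\le\bar\chi_A$, and put $q=\lceil\log_2(2\bar\chi_A/\lambda)\rceil$. For all weights with gap at least $g$,*

$$\max\left\{\frac{\|x_W-x_L\|}{\chi_A},\ \frac{\|A(x_W-x_L)\|}{\bar\chi_A}\right\}\le28(p-1)\,q^2\lambda^2g^{-2}\|b\|.$$

Proof. We may assume that $\|b\|=1$. Let $x^{(k)}$ be the LLS solution obtained when the layers $k+1,\dots,p$ are merged into one. Then $x^{(0)}=x_W$ and $x^{(p-1)}=x_L$. We fix $1\le k<p$ and bound $x^{(k-1)}-x^{(k)}$. Rescale so that $\min(D_k)=1$, and put $\delta=\lambda^2g^{-2}$.

On $S=\ker A_{<k}$, define

$$P(h,v)=\langle D_kA_kh,D_kA_kv\rangle,\qquad Q(h,v)=\langle D_{>k}A_{>k}h,D_{>k}A_{>k}v\rangle.$$

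The form $Q$ is positive definite on $S_0=\ker A_{\le k}$. Let $S_1$ be the $Q$-orthogonal complement of $S_0$ in $S$. Each $v\in S_1$ minimizes $Q$ on $v+S_0$, so (3) gives $Q(v,v)\le\delta P(v,v)$. Moreover, $v$ solves the layered problem defining $x^{(k)}$ for the right-hand side $[0;A_kv;0]$. Proposition 2.1(b) then gives

$$\|v\|\le\chi_AP(v,v)^{1/2},\qquad \|Av\|\le\bar\chi_AP(v,v)^{1/2}\qquad(v\in S_1). \tag{8}$$

For $z>0$, replace $D_{>k}$ by $\sqrt z\,D_{>k}$ in the problem defining $x^{(k-1)}$, and write its solution as $x^{(k)}+h(z)$. Let

$$r=b-Ax^{(k)},\qquad \beta(v)=\langle D_{>k}r_{>k},D_{>k}A_{>k}v\rangle.$$

The optimality conditions of the two problems show that $\beta$ vanishes on $S_0$, that $h(z)\in S$, and that

$$P(h(z),v)+zQ(h(z),v)=z\beta(v)\qquad(v\in S).$$

In particular, $h(z)\in S_1$. As in [12], choose a $P$-orthonormal basis $(v_j)$ of $S_1$ that diagonalizes $Q$, with eigenvalues $\mu_j\in[0,\delta]$. Then

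$$h(z)=\sum_j\frac{z}{1+z\mu_j}\,\beta(v_j)\,v_j.$$

Since $\|r\|\le2\bar\chi_A$, we have $\sum_j\beta(v_j)^2\le4\delta g^{-2}\bar\chi_A^2$. For a unit vector $c$, (8) gives $\sum_j(c^TAv_j)^2\le\bar\chi_A^2$. Finally, $|z/(1+z\mu_j)|\le1/\delta$ for complex $z$ with $|z|\le1/(2\delta)$. Hence the function $F(\zeta)=c^TAh(\zeta/(2\delta))/\bar\chi_A$ satisfies

$$|F(\zeta)|\le\frac{2\bar\chi_A}{g\sqrt\delta}=\frac{2\bar\chi_A}{\lambda}\le2^q\qquad(|\zeta|\le1).$$

On $[0,\infty)$ we have $|F|\le2$ by Proposition 2.1(b). Lemma 3.2 at $\zeta=2\delta$ now yields $\|Ah(1)\|\le28q^2\delta\bar\chi_A$. The same argument applied to $c^Th/\chi_A$ yields $\|h(1)\|\le28q^2\delta\chi_A$. Summing over $k$ completes the proof. □

Since $q\lambda=O(\bar\chi_A)$, this estimate implies (2). The gain is largest when $\lambda_A$ is small compared with $\bar\chi_A$.

## 4 Analysis of lower bounds

In this section, $\sup_D$ denotes the supremum over all weights with gap at least $g$. Our examples collect an error of order $g^{-2}$ from each of many scales, by means of the following observation.

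**Lemma 4.1** *Consider a path of resistors whose root is held at a potential $M_0\in[0,1]$. Suppose that its $i$-th node lies at resistance $\rho_i$ from the root along the path, and is joined to a source of potential 1 by a conductance $c_i\ge0$. Then the potential $M$ at the far end satisfies*

$$M-M_0\ge(1-M)\sum_i\rho_ic_i.$$

Proof. Let $u_i\le1$ be the potential of the $i$-th node. The currents $c_i(1-u_i)\ge0$ all flow to the root. Hence $u_i\le M$ and $M-M_0=\sum_i\rho_ic_i(1-u_i)$. □

### 4.1 Ladders

**Theorem 4.1** *Let $p\ge2$, $\mu\ge1$ and $K$ be integers with $2^K\ge p\mu$, and put $\Sigma=(p-1)\mu K$.*

*(a) There is a network problem with $p$ layers, $\nu=p-1$, $R\le4$, $2^K\le m\le3\cdot4^K$ and $\mu\le\lambda_A^2\le24\mu$, such that for every $g\ge1$,*

$$\sup_D\|x_W-x_L\|_\infty\ge\frac{\Sigma}{g^2+\Sigma}.$$

*(b) There are a unit vector $b$ and a matrix $A$ with $p$ layers, $2^K\le\bar\chi_A\le18\cdot4^K$ and $\mu\le\lambda_A^2\le36\mu$, such that for every $g\ge1$,*

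$$\sup_D\|x_W-x_L\|\ge\frac{\chi_A}{2}\,\frac{\Sigma}{g^2+\Sigma},\qquad \sup_D\|A(x_W-x_L)\|\ge\frac{\bar\chi_A}{2}\,\frac{\Sigma}{g^2+\Sigma}.$$

Proof. (a) The boundary consists of a vertex $o$ with value 0 and a vertex $s$ with value 1. For $k=1,\dots,p-1$, the $k$-th ladder has vertices $v_{k,0},\dots,v_{k,K}$, and we put $v_{k,-1}=o$. The edges are as follows.

| Edges | Range | Copies | Layer | Conductance |
|---|---|---|---|---|
| rails $v_{k,i-1}v_{k,i}$ | $0\le i\le K$ | $2^{K-i}$ | $k$ | $\tau^k$ |
| rungs $v_{k,i}s$ | $1\le i\le K$ | $\mu2^{K-i}$ | $k+1$ | $g^{-2}\tau^k$ |
| links $v_{k,K}v_{k+1,0}$ | $k\le p-2$ | $1$ | $k+1$ | $\tau^{k+1/2}$ |

For $0<\tau\le g^{-4}$ the gap is $g$. Counting gives $\nu=p-1$ and $2^K\le m\le3p\mu2^K\le3\cdot4^K$. With unit conductances, each vertex is within resistance 2 of $o$ along its rails, so $R\le4$.

To verify (3) for a given $k$, keep the test function $f$ on the first $k$ ladders and set it to zero on the others. Put

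$$F_i=2^{(K-i)/2}f(v_{k,i}),\qquad d_i=2^{(K-i)/2}\bigl(f(v_{k,i})-f(v_{k,i-1})\bigr).$$

Then $F_i=2^{-1/2}F_{i-1}+d_i$ and $F_{-1}=0$. Hence $\|F\|^2\le(1-2^{-1/2})^{-2}\|d\|^2\le12\|d\|^2$. The layers after $k$ contribute at most $(\mu+1)\|F\|^2\le24\mu\|d\|^2$, and $\|d\|\le\|A_{\le k}f\|$. Thus $\lambda_A^2\le24\mu$. The indicator of $v_{1,K}$, with $k=1$, shows that $\lambda_A^2\ge\mu$.

Solving layer by layer gives $x_L=0$. Now let $\tau\downarrow0$ in the WLS problem. By Proposition 2.1(a), the limit is found by solving the first ladder, copying the potential of $v_{1,K}$ across the link, solving the second ladder with that value fixed, and so on.

Let $M_k$ be the limiting potential of $v_{k,K}$, and let $M_0\ge0$ be that of $v_{1,0}$. Lemma 4.1 applies to each ladder, with $\rho_i\ge2^{i-K}$ and $c_i=g^{-2}\mu2^{K-i}$. It gives

$$M_k-M_{k-1}\ge g^{-2}\mu K(1-M_k).$$

So the $M_k$ increase, and $M=M_{p-1}$ satisfies $M\ge g^{-2}\Sigma(1-M)$. This proves (a).

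(b) Let $m_0$ be the number of edges in (a), and put $\theta=\sqrt{2m_0+3}$. Make the potential $x_s$ an unknown, and introduce another unknown $x_z$. Add the following rows.

- To layer 1, add the row $\theta^{-1}x_s$ with squared weight 1, and $m_0$ copies of the row $x_s$ with squared weight $\tau$.
- To layer $p$, add the row $x_z-x_{v_{p-1,K}}$ with squared weight $\tau^{p-1/2}$, and the row $\theta x_z$ with squared weight $\tau^p$.

The matrix has $\theta^2$ rows, and the gap is still $g$. Let $b$ be the unit vector of the row $\theta^{-1}x_s$.

Use the same extension as in (a), keeping $x_s$ and setting $x_z=0$. The layers after $k$ now contribute at most

$$(2\mu+1)\|F\|^2+2m_0x_s^2\le36\mu\|A_{\le k}x\|^2.$$

The bound $\lambda_A^2\ge\mu$ holds as before.

We have $A=\Delta\hat A$, where $\hat A$ is a reduced incidence matrix and $\Delta$ is diagonal with entries $\theta,\theta^{-1},1,\dots,1$. For a basis $J$ of rows, total unimodularity shows that the entries of $\hat A_J^{-1}$ and $\hat A\hat A_J^{-1}$ lie in $\{0,\pm1\}$. Therefore

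$$\|AA_J^{-1}\|\le\|\Delta\|_F\,\|\Delta^{-1}\|_F\le2\theta^2\le18\cdot4^K.$$

Take a basis containing the row $\theta^{-1}x_s$, a rung at $v_{p-1,K}$ and the row $x_z-x_{v_{p-1,K}}$. For this basis, $AA_J^{-1}$ has an entry $\theta^2$. Hence $2^K\le\theta^2\le\bar\chi_A\le2\theta^2$.

Finally, use $\theta x_z$ as the unknown in place of $x_z$. This leaves $\bar\chi_A$ and $\lambda_A$ unchanged, and the same Frobenius estimate gives $\chi_A\le2\theta^2$.

The LLS solution has $x_z=0$. For the WLS solution, $x_s\to\theta$ and $x_z\to\theta M$ as $\tau\downarrow0$. The quantity $\theta x_z$ is both a coordinate of $x$ and a coordinate of $Ax$. So both suprema are at least $\theta^2M$. □

In (a), the bound of Theorem 3.1 is $O(\Sigma g^{-2})$. Together with the trivial bound 1, it is therefore attained up to an absolute constant for every $g$. In (b), $\Sigma$ has order $p\lambda_A^2\log\bar\chi_A$. So for $g^2\ge\Sigma$, Theorem 3.2 is attained up to one logarithmic factor.

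### 4.2 Grids

Let $d\in\{2,3\}$. Consider the nearest-neighbor graph on the points $(t,y)$ with $t\in\{-N,\dots,N\}$ and $y\in\{-N,\dots,N\}^{d-1}$. We call $t$ the *level*. The boundary consists of the level $-N$, with value 0, and the level $N$, with value 1. Edges inside the boundary are omitted. The layer $E_1$ consists of the edges with both ends in $\{t\le0\}$, and $E_2$ consists of the others.

For all weights, $x_L$ vanishes on $\{t\le0\}$. For $D_1=gI$ and $D_2=I$, both solutions are piecewise linear in $t$, and $\|x_W-x_L\|_\infty=1/(1+g^2)$. We study the worst case

$$e_d(N,g)=\sup_D\|x_W-x_L\|_\infty.$$

To embed a ladder in the grid, we replace its rungs by widening regions. Let $a_1,\dots,a_{d-1}$ be positive functions on $\{0,\dots,T\}$ with increments in $[0,1/2]$. For $\alpha\in[1,2)^{d-1}$, consider the lattice path through the points $(t,y(t))$, where $y_j(t)=\lfloor\alpha_ja_j(t)\rfloor$. In *stage* $t$, the path steps from level $t$ to level $t+1$ and then adjusts the coordinates $y_j$ in order, each by at most 1. We call the union of these paths a *horn*.

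**Lemma 4.2** *With unit conductances, the resistance of a horn between its levels $0$ and $T$, each identified to a vertex, is at most*

$$12\sum_{t<T}\prod_ja_j(t)^{-1}.$$

Proof. We use the method of random paths [8]. Choose $\alpha$ uniformly. The mean of the paths is a unit flow, whose size on an edge $e$ is at most the probability $q_e$ that $e$ is used.

If $e$ is used in stage $t$, then $y(t)$ is one of at most $2^{d-1}$ points determined by $e$. Hence $q_e\le2^{d-1}\prod_ja_j(t)^{-1}$. Also $\sum q_e\le d$ over the edges of one stage. Since $d\,2^{d-1}\le12$, Thomson's principle gives the result. □

We can now prove the main theorem.

**Theorem 4.2** *Put $L_2=\ln\ln N$ and $L_3=\ln N$. There are absolute constants $c,C>0$ such that, for $d\in\{2,3\}$, $N\ge16$ and $g\ge1$,*

$$\frac{cL_d}{g^2+cL_d}\ \le\ e_d(N,g)\ \le\ \min\left\{1,\frac{CL_d}{g^2}\right\}.$$

*In particular, $e_d(N,g)\to1$ as $N\to\infty$ for every fixed $g$.*

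Proof. *Upper bound.* We apply Theorem 3.1 with $\nu=1$. Reflection in the level 0 shows that we may take $\lambda=1$. The function $t_+/N$ shows that we may take $\kappa=(2N+1)^{d-1}/N$.

For $d=3$, the bound $R\le2N$ gives $\ell=O(\ln N)$.

For $d=2$ we have $\kappa\le3$. Start a horn with $a_1(t)=(t+1)/2$ at any vertex of $\{t\le0\}$, directed towards the level $-N$ and opening towards the more distant side wall. It has a single initial vertex and stays in the box. Lemma 4.2 gives $R=O(\ln N)$, so $\ell=O(\ln\ln N)$.

*Lower bound.* Below, $c$ denotes positive absolute constants. For $0<\xi\le2N$, define

$$\gamma(\xi)=\ln(4N/\xi)\quad(d=2),\qquad \gamma(\xi)=1/\xi\quad(d=3).$$

Then $\gamma'(\xi)=-\xi^{1-d}$. The function $\xi\sqrt{\gamma(\xi)}$ is increasing, with derivative at most $\sqrt{\gamma(\xi)}$.

Define radii by $r_1=N$ and $\gamma(r_{k+1})=16\gamma(r_k)$. In both dimensions, $r_{k+1}\le r_k/16$. Let $K$ be the last index with $r_K\ge16$. Explicitly,

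$$K=1+\lfloor\log_{16}\log_4(N/4)\rfloor\quad(d=2),\qquad K=\lfloor\log_{16}N\rfloor\quad(d=3).$$

Thus $K\ge cL_d$.

*Step 1: disjoint horns.* For $k\le K$ and $0\le t\le N$, put $\xi=t+r_k$. The $k$-th horn is defined by

$$a_1^{(k)}(t)=\frac\xi4\sqrt{\frac{\gamma(\xi)}{\gamma(r_k)}}\qquad\text{and, if }d=3,\qquad a_2^{(k)}(t)=\frac\xi4.$$

These functions have increments in $[0,1/4]$ and values in $[4,N/2]$. So the horns lie in the box and use only edges of $E_2$, apart from irrelevant steps inside the level $N$.

A vertex of the $k$-th horn on level $t$ satisfies

$$\tfrac12a_1^{(k)}(t)<a_1^{(k)}(t)-\tfrac54<y_1<2a_1^{(k)}(t).$$

Since $\xi\sqrt{\gamma(\xi)}$ is increasing, $a_1^{(k+1)}(t)\le a_1^{(k)}(t)/4$. Hence the horns are vertex-disjoint. The vertices of the $k$-th horn on level 0 have maximum norm in the interval $J_k=(r_k/8,r_k/2)$.

By Lemma 4.2, the resistance of the $k$-th horn with unit conductances is at most

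$$192\sqrt{\gamma(r_k)}\sum_{t<N}\frac{|\gamma'(t+r_k)|}{\sqrt{\gamma(t+r_k)}}\le576\,\gamma(r_k). \tag{9}$$

Indeed, the summand is decreasing. Its first value is at most $\sqrt{\gamma(r_k)}$, and its integral is at most $2\sqrt{\gamma(r_k)}$.

*Step 2: the weights.* For $0\le i\le N$, let $S_i$ be the set of points of $\{t\le0\}$ with maximum norm $i$. Each shell $S_i$ is connected in the lattice, and $S_N$ contains the level $-N$. For $0<\tau<1$, assign conductances as follows.

- In $E_1$, give conductance 1 to the edges between $S_i$ and $S_{i+1}$ when $i\notin\bigcup_kJ_k$, and conductance $\tau^{-1}$ to all other edges.
- In $E_2$, give conductance $g^{-2}$ to the edges of the horns, and conductance $\tau g^{-2}$ to all other edges.

The gap is $g$. Let $\tau\downarrow0$. By Proposition 2.1(a), the potentials on $\{t\le0\}$ converge to those of the network in which the edges of conductance $\tau^{-1}$ are contracted and those of conductance $\tau g^{-2}$ are deleted.

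In this network $E_1$ is a path whose root has potential 0. The $k$-th horn joins a single node of this path to the level $N$. By (9), its conductance is

$$c_k\ge\frac{1}{576\,g^2\gamma(r_k)}.$$

*Step 3: resistances along the path.* Let $\rho_k$ be the resistance along the path from this node to the root. We claim that $\rho_k\ge c\gamma(r_k)$.

For $i\ge1$, at most $2d(2i+1)^{d-1}\le54\,i^{d-1}$ edges join $S_i$ to $S_{i+1}$. The interval $[r_k/2,r_k-1]$ contains at least $r_k/4$ integers, and none of them lies in any $J_j$. Hence $\rho_k\ge cr_k^{2-d}$. This proves the claim for $d=3$, and for $d=2$ with $k=1$.

For $d=2$ and $k\ge2$, use instead all integers of $[r_k/2,r_{k-1}/8]$. Since $\gamma(r_k)\ge16\ln4$,

$$54\rho_k\ge\ln\frac{r_{k-1}}{8r_k}=\frac{15}{16}\gamma(r_k)-\ln8\ge\frac12\gamma(r_k).$$

The claim gives $\sum_k\rho_kc_k\ge cKg^{-2}\ge cL_dg^{-2}$. By Lemma 4.1, the limiting WLS potential $M$ at the origin satisfies $M\ge cL_dg^{-2}(1-M)$. The LLS potential at the origin is 0, and the lower bound follows. □

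Consequently, to guarantee an error of at most $\varepsilon\le1/2$ for all weights in this model, the least sufficient gap has order $\sqrt{\varepsilon^{-1}\log\log N}$ in the plane and $\sqrt{\varepsilon^{-1}\log N}$ in space. The weights in our construction are widely spread inside both layers and vary with the mesh. This is permitted in (2), and it is excluded in analyses with piecewise constant coefficients such as [2, 3].
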